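# What Can Be Composed by Analogy? The Expressive Power of Hierarchical Support Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical generator composes a new prompt by analogy when each of its modules receives only inputs that it met in training. Kong et al. proposed this support condition as a structure in the data that accounts for compositional generalization. We determine which data have it. With latent noise, the only restriction is that no single pixel leaves its training support. Without noise, there is exactly one more: each pixel depends on a single connected component of an explicit **crossing graph** on the concepts. Two parents per module suffice in both cases. In particular, every Boolean interaction among any number of concepts is composable without noise from **four training prompts**, while three permit no interaction. The condition does impose a trade-off between depth and data. With $L$ noiseless levels and $m$ prompts, interactions have order at most $\lfloor\log_2m\rfloor^L$, and this bound is attained. At fixed $L\ge2$, the logarithm of the number of prompts a function needs is polynomially equivalent to its **decision-tree depth**.

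## 1. Introduction

A scene can be new even though every step in producing it is familiar. A model that has drawn peacocks, and has drawn chickens pecking at rice, may already own every module needed for a peacock pecking at rice. Kong et al. [1] make this precise with a latent hierarchy. They show that a prompt is composable if the inputs of each module stay within their support under some training prompt. The same principle has since been applied to language-model reasoning [2].

Earlier guarantees come with a description of the generators they cover: concepts occupy disjoint pixels [3, 4], add up [5], or interact polynomially [6]. The support condition refers only to hidden variables, and it comes with no such description. This leads to our question:

> *Given the training prompts, which text-to-image distributions are generated by a hierarchy that composes by analogy?*

One might expect a small class, since a few prompts must exercise all the modules at once. We show that the class is very large, and we describe it exactly.

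- **With noise**, the condition restricts nothing but the supports of individual pixels (Theorem 3.1).
- **Without noise**, the training set divides the concepts into groups. Different groups cannot interact. Within a group, every interaction that produces no new pixel value is possible (Theorem 3.3).
- **At bounded depth**, the condition becomes a strong restriction. We give matching bounds on how levels substitute for prompts (Theorems 3.5 and 3.6).

The first result adapts masking from cryptography [8–10]. The other two are our main contribution. There, no randomness is available, and the masks must be extracted from the prompt itself. Appendix A discusses related work.

## 2. Hierarchical Models and the Support Condition

**Prompts.** A prompt $d=(d_1,\dots,d_n)$ assigns a value to each of $n$ concepts. The training set $S$ consists of $m$ prompts. Let $D_i$ be the set of values of $d_i$ on $S$, assume $|D_i|\ge2$, and put $D=\prod_iD_i$. In [1], $S$ and $D$ are called $\Omega_{\rm supp}$ and $\Omega_{\rm CP}$.

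**Hierarchical data-generating processes.** A hierarchy has finitely many latent variables on levels $1,\dots,L$ and real pixels $x_1,\dots,x_M$ on level $L+1$. The first level and the remaining variables $v$ are generated by

$$z_{1,i}\sim p(\,\cdot\mid d_i),\qquad v=g_v(\mathrm{Pa}(v),\epsilon_v),$$

with independent noises. The parents of $v$, possibly none, lie on earlier levels. Latents take values in separable metric spaces. The *modules* $g_v$ are Borel, and pixel modules are continuous in their parents. A hierarchy is *noiseless* if every variable is a function of $d$.

**Definition 2.1 (Analogical Hierarchy).** Let $S\subseteq\Omega\subseteq D$. A hierarchy is *analogical on $\Omega$* if, for every $d\in\Omega$ and every variable $v$, some $s\in S$ satisfies

$$\mathrm{supp}(\mathrm{Pa}(v)\mid d)\subseteq\mathrm{supp}(\mathrm{Pa}(v)\mid s).\tag{1}$$

**Remarks on the formulation.** Condition (1) is the hypothesis of [1, Theorem 3.1], imposed here on pixels as well as latents. If pixels were exempt, the decoder could do all the work on unseen inputs. Inserting copies removes edges that skip levels and preserves (1), and we do not count these copies. We do not require nonzero values of $d_i$ to give $z_{1,i}$ a common support, a convention of [1] that is automatic for binary concepts.

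**Circuits.** A Boolean circuit has gates with at most two inputs. It reads the indicators $\mathbf 1[d_i=a]$ and, if it is a sampler, random bits. Its size counts inputs, gates and outputs.

## 3. Composable Distributions and Their Cost

We first characterize what noisy and noiseless analogical hierarchies can generate (Sections 3.1 and 3.2). We then restrict the number of levels (Section 3.3). Full proofs are in Appendix B.

### 3.1 Hierarchies with Noise

**Theorem 3.1 (Noisy Composition).** *A family $p(x\mid d)$, $d\in\Omega$, is generated by a hierarchy that is analogical on $\Omega$ if and only if, for every $d\in\Omega$ and every pixel $j$, some $s\in S$ satisfies*

$$\mathrm{supp}(x_j\mid d)\subseteq\mathrm{supp}(x_j\mid s).\tag{2}$$

*The hierarchy can then be chosen so that:*

1. *every module has at most two parents;*
2. *every module has the same input distribution under all $d\in\Omega$, except for modules that read in one concept or read out one pixel;*
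3. *the graph depends only on $\Omega$ and $M$.*

*If the pixels are bits sampled by a circuit of size $N$, properties 1 and 2 can be achieved with $O(N)$ modules.*

**Implications.** Suppose each pixel has full support under some training prompt. Then we can keep the training distributions and a fixed sparse graph, and choose the unseen distributions arbitrarily. Property 2 shows that this does not exploit rare events, since interior modules experience no distribution shift at all.

This is consistent with [1, Theorem 3.1], whose proof compares models with the same *modules* on training inputs. It shows that this premise cannot be weakened to agreement of the training *images*, even when the graph is known.

### 3.2 Noiseless Hierarchies

The construction above uses randomness that the image does not reveal. We now remove all noise. Every latent is then a function of the image whenever the image determines the prompt.

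Call a function $f$ on $D$ *familiar* if $f(D)=f(S)$. A noiseless hierarchy is analogical on $D$ exactly when every tuple of parents is familiar. Call $f$ *constructible* if it is a variable of such a hierarchy. Hierarchies can be run side by side, so it suffices to study one pixel at a time.

A *bit* is a function $D\to\mathbb F_2$. A *bit of $h$* is a bit that is a function of $h$.

**Definition 3.2 (Crossing Graph).** Two bits *cross* if they take all four pairs of values on $S$. The graph $\Gamma(S)$ joins concepts $i\ne j$ if some bit of $d_i$ crosses some bit of $d_j$.

For example, suppose concepts are binary and $S$ contains the empty scene and all single-concept scenes. Then $\Gamma(S)$ joins the concepts that appear together in some training prompt.

**Theorem 3.3 (Noiseless Composition).** *A function on $D$ is constructible if and only if it is familiar and depends only on the concepts in one connected component of $\Gamma(S)$. Modules with at most two parents suffice.*

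*If $\Gamma(S)$ is connected, familiar bits computed by a circuit of size $N$ and depth $\ell$ can be constructed with $O(N+m)$ such modules on $O(\ell+m)$ levels.*

**Corollary 3.4 (Four Prompts).** *For $n\ge2$, every $f:\{0,1\}^n\to\{0,1\}$ is constructible from some four prompts. With at most three prompts, a constructible function depends on at most one concept.*

*Proof.* We may assume $f$ is nonconstant. Choose $a$ and $i$ with $f(a)\ne f(a+e_i)$, and take $S=a+\{0,e_i,\mathbf 1,\mathbf 1+e_i\}$ modulo 2. Then $f$ is familiar, and $d_i$ crosses every other concept. On three prompts, no two bits cross. ∎

**Proof sketch for Theorem 3.3.** Connectivity lets us build a latent $\rho(d)\in S$ that assigns a training analogue to every prompt and fixes the training prompts. For a bit $h$, the difference $h(d)+h(\rho(d))$ vanishes in training. We store it added to a function of $\rho$. This carrier varies in training and makes each module visit all its configurations. The stored differences can be added and multiplied, so we can evaluate any circuit.

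**Implications.** Across components, we recover the disjoint-pixel model of [3, 4]. Within a component, the condition forces no particular analogy. If $\Gamma(S)$ is connected, each pixel may take any of its training values at each unseen prompt.

For instance, let the concepts be a bird (none, chicken, peacock) and a food (none, rice), and hold out only "peacock, rice". The graph is connected, so a peacock that pecks and one that ignores the rice are equally admissible. Sparsity does not decide between them, because the class is the same for every in-degree bound of at least two.

### 3.3 Levels versus Prompts

A real function on $\Omega$ has *interaction order* at most $r$ if it is a sum of functions of at most $r$ concepts each. On $\{0,1\}^n$, the least such $r$ is the real polynomial degree.

**Theorem 3.5 (Interaction Order).** *Let a hierarchy with $L$ latent levels be analogical on $\Omega$. Suppose that, for each module after level 1, the union of its training input supports has at most $q$ points, where $q\ge2$. Then, for every pixel $j$ and Borel set $B$, the function $d\mapsto P(x_j\in B\mid d)$ has interaction order at most $\lfloor\log_2q\rfloor^L$ on $\Omega$. For noiseless hierarchies, one may take $q=m$.*

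The number of modules and their in-degrees are unrestricted. At fixed depth, noiseless nonparametric modules therefore yield only polynomial interactions, of degree polylogarithmic in $m$.

Now fix $D=\{0,1\}^n$ with $n\ge2$. For nonconstant $f:D\to\{0,1\}$, define:

- $m_L(f)$, the least size of a training set for which $f$ is a pixel of a noiseless hierarchy with $L$ latent levels that is analogical on $D$;
- $q_L(f)$, the least $q$ for which $f$ is a pixel of *any* noiseless hierarchy with $L$ latent levels whose modules each meet at most $q$ configurations over all of $D$;
- $\mathrm{DT}(f)$, the least depth of a decision tree for $f$.

**Theorem 3.6 (Prompt Complexity).** *There is an absolute constant $C$ such that the following hold.*

1. *[One module's data suffices.] $q_L(f)\le m_L(f)$ and $m_{CL}(f)\le 8q_L(f)$.*
2. *[Parity.] The parity of $n$ concepts has $m_L=2^{\lceil n^{1/L}\rceil}$.*
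3. *[Fixed depth.] For $L\ge2$,*
$$(\mathrm{DT}(f)/2)^{1/(4L)}\le\log_2m_L(f)\le2\,\mathrm{DT}(f)+1.$$
4. *[Worst case.] For $4\le m\le2^n$, the least $L$ such that $m_L(f)\le m$ for all $f$ is $\Theta(n/\log m)$.*

**Discussion and interpretation.** The obvious training set spends one prompt on each configuration of each module. Part 1 removes the dependence on the number of modules, at a constant factor in depth. Part 2 shows that Theorem 3.5 is sharp. For example, the parity of 64 concepts needs exactly $2^{64}$, $256$, $16$ and $4$ prompts with 1, 2, 3 and 6 levels. Part 3 identifies what shallow analogy can express from little data: features that can be decided by inspecting a few concepts adaptively.

## 4. Conclusion and Limitations

We have characterized the distributions that admit composition by analogy. With unrestricted depth, the support condition fixes pixel supports and, without noise, which concepts may interact. Any stronger prediction must come from other assumptions, such as bounded depth or identification of the modules.

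**Limitations.** Theorem 3.3 concerns finitely many concept values, and its necessity direction uses the full product $D$. Our latents are designed to satisfy (1). We do not claim that they are interpretable or that they meet the identification conditions of [1].

# Appendix

## A. Related Work

**Compositional generalization.** The closest works [1, 2] fix a hierarchy and give sufficient conditions for it to compose. Chang et al. [7] study generalization by substituting equivalent input fragments, with tight sample bounds for a two-hop structure. We fix only the training prompts and range over all hierarchies, which yields necessary and sufficient conditions on the observable distribution.

**Masking and circuit testing.** Making internal wires independent of the input is the idea of private circuits [8], and two random bits are known to suffice against a single probe [9, 10]. Our proof of Theorem 3.1 applies this idea to each module's pair of inputs.

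Exercising every gate with few inputs is a classical goal of circuit testing. Hayes [11] and Baig et al. [12] obtain test sets of constant size by adding control inputs. Without added inputs, Popkov [13] uses at most $6n-10$ tests for $n\ge3$. Those tests also expose faults, which we do not require. For coverage of the reachable configurations, Corollary 3.4 gives the optimal number with no added inputs, and Theorem 3.3 settles every prescribed test set. The decoys in Section B.4 are a form of the test mode used in this literature.

**Other tools.** Lemma B.2 is a version of a known property of incompatible characters in phylogenetics [14]. Bounding degree level by level, and comparing the result with decision trees, follows work on parallel machines [15, 16]. Lemma B.3 is folklore.

## B. Proofs for Theoretical Results

Bits are added modulo 2. We write $[c\,?\,f:g]$ for the *switch* that equals $f$ when $c=1$ and $g$ when $c=0$. We always implement it with three modules. With $\bot$ a new symbol, the first two compute

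$$Y_1=[c\,?\,f:\bot]\ \text{ from }(c,f),\qquad Y_0=[c\,?\,\bot:g]\ \text{ from }(c,g).$$

The third returns the entry of $(Y_0,Y_1)$ that is not $\bot$.

### B.1 Proof for Theorem 3.1

**Necessity.** Let $s$ satisfy (1) for $v=x_j$, and let $O$ be an open set with $P(x_j\in O\mid s)=0$. The function $\psi(a)=P(g_v(a,\epsilon_v)\in O)$ is lower semicontinuous by Fatou's lemma. Thus $\{\psi>0\}$ is open and has probability zero under $s$. It misses $\mathrm{supp}(\mathrm{Pa}(v)\mid s)$, and hence misses $\mathrm{supp}(\mathrm{Pa}(v)\mid d)$. So $P(x_j\in O\mid d)=0$, which proves (2).

**Masked circuits.** Put $z_{1,i}=d_i$. Introduce independent fair coins $\alpha,\beta$ and compute $\alpha+\beta$. We store each wire $w$ of a circuit as $w+\alpha$.

The module computing $\mathbf 1[d_i=a]+\alpha$ reads $(d_i,\alpha)$, so any $s$ with $s_i=d_i$ satisfies (1). A module that masks a random input has an input law independent of $d$.

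Condition on $d$ and the circuit's random inputs, so that its wires $w,w'$ are constants. We implement the gates so that every input law is a fixed uniform distribution.

- *Negation* reads one uniform bit.
- *Remasking* computes $w'+\beta=(w'+\alpha)+(\alpha+\beta)$ from a uniform pair.
- *Addition* computes $(w+\alpha)+(w'+\beta)$ and then adds $\beta$. Both pairs are uniform.
- *Multiplication* computes
$$P=[w+\alpha\,?\,w'+\beta:\beta]=\beta+(w+\alpha)w',$$
$$Q=[\alpha\,?\,w'+\beta:\beta]=\beta+\alpha w',$$
and then $P+(Q+\alpha)=ww'+\alpha$.

In each of the two switches, the control is $\alpha$ plus a constant, while each branch and the output is $\beta$ plus a function of $\alpha$. So the first two modules read uniform pairs. The third reads a fixed encoding of the uniform pair (control, output). The pair $(Q,\alpha)$ is uniform for the same reason. So is $(P,Q+\alpha)$, a bijective image of $(P,ww'+\alpha)$.

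A binary pixel is read out from $(x_j+\alpha,\alpha)$. The support of this pair is the image of $\mathrm{supp}(x_j\mid d)\times\mathbb F_2$, so (2) gives (1). This proves the claim about circuits.

**General distributions.** Let $\xi$ be uniform on $[0,1]$. For each $a\in\Omega$, realize $U_a\sim p(\cdot\mid a)$ as a Borel function of $\xi$. Identify $\mathbb R$ with an open arc of the group $\mathbb T=\mathbb R/\mathbb Z$, and let $\gamma$ be an independent uniform element of $\mathbb T$. Use a masked circuit to compute $c_a=\mathbf 1[d=a]+\alpha$.

For pixel $j$, start from $R=\gamma$. For each $a\in\Omega$ in turn, make the update

$$R\ \leftarrow\ (-1)^\alpha\big((-1)^\alpha R+c_aU_{a,j}\big)+\alpha U_{a,j},$$

where bits are read as the integers 0 and 1. Checking both values of $\alpha$ shows that this adds $\mathbf 1[d=a]\,U_{a,j}$ to $R$.

The update takes six modules with two parents each. Two read $(c_a,U_{a,j})$ and $(\alpha,U_{a,j})$. Their input laws do not depend on $d$, because $c_a$ is a fair coin independent of $\xi$. Each of the other four reads a running value together with $\alpha$, $c_aU_{a,j}$ or $\alpha U_{a,j}$. Given $d$, a running value is $\pm\gamma$ plus a function of $(\alpha,\xi)$, so it is uniform and independent of $(\alpha,\xi)$. These input laws do not depend on $d$ either.

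At the end, $R=\gamma+U_{d,j}$. One module computes $U_{d,j}$ from $(R,\gamma)$, and the pixel copies it. The support of $(R,\gamma)$ is the closure of the image of $\mathrm{supp}(x_j\mid d)\times\mathbb T$ under a fixed continuous map. So (2) gives (1) for both read-out modules. The image is $x=U_d$, and the graph does not depend on $p$. ∎

### B.2 Proof for Theorem 3.3

Each $d_i$ is constructible, and so is every function of a familiar tuple of constructible functions. Constructible functions are familiar. A crossing pair of bits is familiar, because it already takes all four values on $S$.

**Lemma B.1 (Switching).** *If $c,f,g$ are constructible, $c$ is a bit, and $(c,f)$ and $(c,g)$ are familiar, then $[c\,?\,f:g]$ is constructible.*

*Proof.* We need $(Y_0,Y_1)$ to be familiar. If $c(d)=1$, a training prompt matching $d$ on $(c,f)$ also matches it on $(Y_0,Y_1)$. If $c(d)=0$, use $(c,g)$. ∎

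The *sides* of a bit $g$ are $S\cap\{g=0\}$ and $S\cap\{g=1\}$. For any function $h$,

$$g\text{ crosses some bit of }h\iff h\text{ takes at least two values on each side of }g.\tag{3}$$

The forward direction is immediate. For the converse, pick two distinct values of $h$ on each side. These pairs form a graph with at most two edges, and a proper 2-coloring gives the bit.

**Lemma B.2 (Crossing a Component).** *Let $K$ be a component of $\Gamma(S)$. If $g$ crosses a bit of $d_K$, then it crosses a bit of $d_i$ for some $i\in K$.*

*Proof.* Suppose not. By (3), each $d_i$ with $i\in K$ has a constant value $a_i$ on some side $\{g=t_i\}$.

If $t_i\ne t_j$, every training prompt has $d_i=a_i$ or $d_j=a_j$. Any bits $b(d_i)$ and $b'(d_j)$ then miss the pair $(1+b(a_i),1+b'(a_j))$, so $i$ and $j$ are not adjacent. By connectivity, all $t_i$ are equal. Then $d_K$ is constant on one side of $g$, contradicting (3). ∎

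**Necessity.** We induct on the level. Suppose a module has nonconstant parents that depend on different components $K$ and $K'$. Since $D$ is a product, these two parents take all combinations of their values on $D$. By familiarity they do so on $S$. Hence a bit of $d_K$ crosses a bit of $d_{K'}$. Applying Lemma B.2 twice produces an edge between $K$ and $K'$, a contradiction.

**Sufficiency.** Project $D$ and $S$ onto the component in question. A single concept needs only one module. So assume that $\Gamma(S)$ is connected and $n\ge2$, which forces $m\ge4$.

*Step 1: constructing a training analogue.* We construct $\rho:D\to S$ with $\rho(s)=s$ for all $s\in S$.

Start with $\rho$ equal to a crossing pair of bits of two adjacent concepts. Call $j$ *reached* if a bit of $d_j$ crosses a bit of $\rho$. The two initial concepts are reached, and refining $\rho$ preserves being reached.

Suppose $j$ is reached and $d_j$ is nonconstant on some class $S\cap\{\rho=y\}$. Put $c=\mathbf 1[\rho=y]$. The set $S\cap\{c=0\}$ contains a whole side of every bit of $\rho$, so $d_j$ is nonconstant there too. By (3), some bit $h$ of $d_j$ crosses $c$. The pair $(c,\rho)$ is a function of $\rho$ and is therefore familiar. By Lemma B.1, we may replace $\rho$ by

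$$[c\,?\,(y,h):\rho],$$

where $(y,0)$ and $(y,1)$ are new labels. This refines $\rho$ and adds one value. A familiar function has at most $m$ values, so the process stops after at most $m-4$ refinements.

At that point, every reached $d_j$ agrees on $S$ with a function of $\rho$. Its neighbors are therefore reached. By connectivity all concepts are reached, so $\rho$ is injective on $S$. Relabel each value of $\rho$ by the unique training prompt that attains it. This step uses $O(m)$ modules.

*Step 2: computing with differences.* For a function $h$ on $S$ or $D$, write $\bar h=h\circ\rho$. It is constructible with one module. Call $\tau:S\to\mathbb F_2$ *balanced* if it takes each value at least twice. A bit that crosses another is balanced on $S$.

Any two balanced functions cross a common one. Indeed, choose a pair of points on each side of each function. These pairs form a union of two matchings, which is bipartite, and a proper 2-coloring of $S$ crosses both functions.

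Let $w$ be a bit that vanishes on $S$. Say that $w$ is *carried* if $w+\bar\tau$ has been constructed for some balanced $\tau$, its *carrier*. On $S$, the bit $w+\bar\tau$ equals $\tau$. The zero bit is carried. Each operation below takes $O(1)$ modules with at most two parents.

- **(a) Changing the carrier.** If $\tau$ crosses $\tau'$, it also crosses $\tau+\tau'$. So we may add $\bar\tau+\bar\tau'$ to $w+\bar\tau$ and obtain $w+\bar\tau'$. Two such moves reach any balanced carrier.
- **(b) Adding carried bits.** Put $w,w'$ on crossing carriers $\tau,\tau'$ and add. The new carrier $\tau+\tau'$ is balanced.
- **(c) Multiplying carried bits.** For crossing $\tau,\tau'$, Lemma B.1 constructs
$$[w+\bar\tau\,?\,w'+\bar\tau':\bar\tau']=(w+\bar\tau)w'+\bar\tau'.$$
So $(w+\bar\tau)w'$ is carried. The case $w=0$ shows that $\bar\tau w'$ is carried. By (b), so is $ww'$.
- **(d) Multiplying by $\bar\eta$, for any $\eta:S\to\mathbb F_2$.** Constants are trivial, and (c) handles balanced $\eta$. The indicator of one point is a product of indicators of two 2-element sets, which are balanced since $m\ge4$. Its complement follows from (b).

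For any bit $h$, the difference $\Delta h=h+\bar h$ vanishes on $S$. We have $\Delta1=0$ and

$$\Delta(h+h')=\Delta h+\Delta h',\qquad \Delta(hh')=\Delta h\,\Delta h'+\bar h\,\Delta h'+\bar h'\,\Delta h.\tag{4}$$

So carried differences pass through any Boolean gate at constant cost.

*Step 3: reading the concepts.* Let $h=\mathbf 1[d_i=a]$. If $h$ is balanced on $S$, then $h=\Delta h+\bar h$ shows that $\Delta h$ is carried.

Otherwise, take a balanced bit $g$ of $d_i$, which exists because $i$ has a neighbor. Complementing $g$ if necessary, assume $h\le g$. Then $h$ vanishes at least twice on $S$, so it equals 1 exactly once there. Choose $\tau$ crossing $g$ and construct $u=[g\,?\,h:\bar\tau]$. Lemma B.1 applies because $(g,h)$ is a function of $d_i$.

The bit $u$ takes both values on each side of $g$, so it is balanced. Thus $\Delta g$ and $\Delta u$ are carried. Since $h=gu$, (4) shows that $\Delta h$ is carried.

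Every bit on $D$ is a polynomial in these indicators. Hence the difference of every bit can be carried.

*Step 4: reading out.* By (a), every bit $h$ that is balanced on $S$ is now constructible, as $\Delta h+\bar h$.

Let $f$ be familiar. Choose $r:D\to S$ with $f\circ r=f$ and $r(s)=s$ on $S$. For balanced $\tau$, the bit $\tau\circ r$ is balanced on $S$ and hence constructible. Any tuple of these bits is familiar, since it has the same value at $d$ and at $r(d)$. We may therefore append them to a tuple one at a time. Balanced functions separate the points of $S$, so the full tuple determines $r$, and hence $f$.

If $f$ is a bit and $\Delta f$ is already carried, $O(1)$ further modules suffice. This is clear if $f$ is constant or balanced on $S$. Otherwise, up to complement, $f=1$ at exactly one training prompt $s$. Choose two other training prompts $a_1,a_2$ and put $f_k=f\vee\mathbf 1[\rho=a_k]$. Then $\Delta f_k=\mathbf 1[\rho\ne a_k]\,\Delta f$ is carried. The bits $f_1,f_2$ are balanced and cross, and $f=f_1f_2$.

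Step 1 costs $O(m)$ modules and levels. Each input, gate and output of a circuit costs $O(1)$ more. This gives the stated bounds. ∎

### B.3 Proof for Theorem 3.5

**Lemma B.3 (Interpolation).** *Every real function on a nonempty finite set $T$ of tuples is a sum of functions of at most $\lfloor\log_2|T|\rfloor$ coordinates each.*

*Proof.* Induct on $|T|$, the case $|T|=1$ being trivial. Split $T$ into classes $T_a$ according to a nonconstant coordinate $y_j$. By induction, interpolate the function on a largest class by some $P$.

Every other class has at most $|T|/2$ points. On such a class $T_a$, interpolate the remaining error by some $P_a$ whose terms use at most $\lfloor\log_2|T|\rfloor-1$ coordinates. Then $P+\sum_a\mathbf 1[y_j=a]P_a$ has the required form. ∎

Put $k=\lfloor\log_2q\rfloor$, and write each $z_{1,i}$ as a function of $d_i$ and independent noise. Since $\Omega$ is finite, for almost every value of all the noises, every module's input lies in its training supports for all $d\in\Omega$. Fix such a value.

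We claim that every real function of a variable on level $l$ has order at most $k^{l-1}$ on $\Omega$. This holds for $l=1$. On a later level, Lemma B.3 writes such a function as a linear combination of products of at most $k$ indicators of parent values. Each indicator has order at most $k^{l-2}$, which proves the claim.

Apply the claim to $\mathbf 1[x_j\in B]$ on level $L+1$. Functions of order at most $k^L$ form a finite-dimensional vector space, so averaging over the noise preserves the bound. ∎

### B.4 Proof for Theorem 3.6

**Part 1.** A familiar tuple takes at most $m$ values, so $q_L\le m_L$.

Conversely, take a hierarchy attaining $q=q_L(f)\ge2$, and choose $k$ with $4q\le2^k<8q$. If $k>n$, train on all of $D$. Otherwise, choose $a,i$ with $f(a)\ne f(a+e_i)$. Partition the concepts into $k$ nonempty groups, one of which is $\{i\}$. Let $S$ consist of the $2^k$ prompts obtained from $a$ by flipping a union of groups.

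Then $f$ is familiar. One module, reading a concept from each group, constructs $\rho:D\to S$ fixing $S$. Every $d_j$ is balanced, so $\Delta d_j$ is carried. Operations (a)–(d) of Section B.2 each take $O(1)$ levels.

Represent each variable of the given hierarchy by the indicators of its values. Consider a module, and let $h$ be the tuple of all nonconstant indicators of its parents. The set $T=h(D)$ has at most $q$ points. Suppose each coordinate of $\Delta h$ is carried. We show how to carry $\Delta(G\circ h)$ in $O(1)$ further levels, for any nonconstant $G:T\to\mathbb F_2$.

We use two copies of the module. One receives the true input while the other receives a decoy. Split $S$ into halves $H_0,H_1$, each of size at least $2q$. For $b\in\{0,1\}$, choose $t_b:S\to T$ that equals $h$ on $H_b$ and takes every value in $T$ at least twice on $H_{1-b}$. Define

$$X_b=\bar t_b+\mathbf 1[\rho\in H_b]\,\Delta h.$$

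Every coordinate of $t_b$ is balanced. So (d) and (a) construct all coordinates of $X_b$ in parallel.

The tuple $X_b$ equals $h$ when $\rho\in H_b$ and equals $\bar t_b$ otherwise. It therefore always lies in $T$, and it covers $T$ on $S$. So it is familiar, and one module constructs

$$G(X_b)=\overline{G\circ t_b}+\mathbf 1[\rho\in H_b]\,\Delta(G\circ h).$$

Since $G\circ t_b$ is balanced, the last term is carried. Adding these terms for $b=0,1$ gives $\Delta(G\circ h)$.

We simulate all modules of a level in parallel, and finally read out $f$ as in Step 4. This takes $O(L)$ levels.

**Part 2.** Parity has real degree $n$. Theorem 3.5 therefore gives $\lfloor\log_2m\rfloor\ge k$, where $k=\lceil n^{1/L}\rceil$.

For the upper bound, compute parity by a tree of depth $L$ whose modules each add at most $k$ inputs. Label the output by a nonzero vector in $\mathbb F_2^k$. Working towards the concepts, label the inputs of each module by linearly independent vectors that sum to its label. This is possible because $GL_k(\mathbb F_2)$ is transitive on nonzero vectors.

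Let $a_i$ be the label of concept $i$, and train on the prompts $(\langle a_i,t\rangle)_{i\le n}$ for $t\in\mathbb F_2^k$. A variable with label $a$ takes the value $\langle a,t\rangle$. By linear independence, every module meets all its configurations.

**Part 3.** Theorem 3.5 gives $\deg(f)\le(\log_2m_L(f))^L$. The lower bound follows from the Nisan–Smolensky inequality $\mathrm{DT}(f)\le2\deg(f)^4$, which holds for every total Boolean function (see [17]).

For the upper bound, take a decision tree of depth $h=\mathrm{DT}(f)$. Give each reachable leaf a module that reads the concepts on its path and indicates whether the leaf is reached. The pixel reads all these indicators.

At most $2^h$ prompts per leaf cover the leaf modules. These include a prompt reaching each leaf, so they also cover the pixel's module. Add the all-zero and all-one prompts, so that every concept takes both values. The total is at most $4^h+2\le2^{2h+1}$.

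**Part 4, upper bound.** Select a block of at most $k$ concepts and write

$$f=\sum_a\mathbf 1[\text{block}=a]\,f_a,$$

where each $f_a$ depends on the other concepts. Each summand is a module with at most $2^{k+1}$ configurations. At most one summand is nonzero, so the sum meets at most $2^k+1$ configurations. Recursion gives $q_{2\lceil n/k\rceil}(f)\le2^{k+1}$.

For $m\ge32$, take $k=\lfloor\log_2m\rfloor-4$ and apply Part 1. For $4\le m<32$, use the prompts of Corollary 3.4 and apply Theorem 3.3 to a circuit of depth $O(n)$.

**Part 4, lower bound.** Suppose $m_L(f)\le m$. Every variable then has at most $m$ values, which we relabel within $\{1,\dots,m\}$. Every module meets at most $m$ configurations. At most $m-1$ of its parents, chosen greedily, distinguish these configurations.

Keep only those parents, unfold the hierarchy, and pad it to a complete $m$-ary formula of depth $L$. It has at most $m^L$ gates, each specified by a table with $m$ rows and $m+1$ columns. It has $m^L$ leaves, each one of at most $nm^2$ functions of a single concept.

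If all $2^{2^n}$ Boolean functions have such formulas, then

$$2^n\le m^L\big((m^2+m+2)\log_2m+\log_2n\big)\le n\,m^{L+3}.$$

Hence $4L\ge L+3\ge(n-\log_2n)/\log_2m$. ∎
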